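\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\Td}{\mathbf{T}_{\partial}}
\newcommand{\SDG}{\mathsf{SDG}}
\newcommand{\tR}{\mathsf{R}}
\newcommand{\tN}{\mathsf{N}}
\newcommand{\M}[1]{\mathcal{M}[#1]}
\newcommand{\pr}[2]{\langle #1,\,#2\rangle}
\newcommand{\bind}{\mathbin{>\!\!>\!=}}
\newcommand{\loc}{{\bigcirc}}
\newcommand{\tint}{{\textstyle\int}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{note}[theorem]{Note}

\title{Dialectica and Infinitesimals:\\ a functional interpretation of synthetic differential geometry in finite types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
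\maketitle

\begin{abstract}
G\"odel's Dialectica composes like reverse differentiation, but the analogy seemed to break once formulas contain equality and quantifiers. We show that a variant of it, with real-valued matrices and distributions of counterexamples, keeps the analogy and interprets synthetic differential geometry. The source is intuitionistic arithmetic in all finite types, with the Kock--Lawvere axiom, the integration axiom on the line, and extensionality for real-valued functions. The target has neither logic nor infinitesimals: it is System T over a commutative ring, with a derivative, an integral and six equations. A formula has a realizer exactly when the source proves it using choice, independence of premise and a higher-type Nullstellensatz. In particular this theory is conservative over the target. A negative translation gives a second exact characterisation, which covers the order, field and Archimedean axioms once seven true identities about smooth maps are added. Finally, at every witness of the premise, the backward part of a realizer of an implication computes the reverse differential of its forward part on the covectors determined by the formulas.
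\end{abstract}

\section{Introduction}

\paragraph*{Differentiation by infinitesimals}
Synthetic differential geometry \cite{Kock,MR,Bell} defines the derivative without limits. Its Kock--Lawvere axiom says that for every function $f$ on the line there is exactly one $a$ such that $f(d)=f(0)+ad$ whenever $d^2=0$. Its integration axiom says that every function has a primitive, unique up to a constant. The first axiom contradicts excluded middle, so one reasons intuitionistically, and one justifies the reasoning by building toposes of sheaves.

\paragraph*{Differentiation by programs}
The differential $\lambda$-calculus \cite{ER} also makes every function differentiable, but it does so with an operator on terms, governed by equations. In its smooth models the exponential of linear logic is a space of distributions, and the codereliction is the derivative of a Dirac mass \cite{BET}. Integration can be added too \cite{Ehrhard}. There are no infinitesimals here, and no formulas beyond equations.

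\paragraph*{Dialectica and the obstacle of equality}
G\"odel \cite{Godel} reduced intuitionistic arithmetic to a quantifier-free calculus, System T. A proof of $A\to B$ yields a forward map on witnesses and a backward map on counterexamples, or \emph{counters}. P\'edrot \cite{Pedrot} recast this as a transformation of $\lambda$-terms, and Kerjean and P\'edrot \cite{KP} showed that it performs reverse differentiation. Barbarossa \cite{Bar} asked why, and how far this goes. He found that the correspondence only uses the way lenses compose, and that formulas play no part in it. He also reported an example of Powell: a proof with equality and quantifiers whose forward map is $x\mapsto x^3$ and whose backward map is the identity. This suggests that differentiation is lost when one passes from simple types to actual theories.

\paragraph*{This paper}
We show that the three subjects fit together: \emph{synthetic differential geometry stands to the differential $\lambda$-calculus with integrals as Heyting arithmetic stands to System T.}

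The idea is to let the matrix of $a=b$ be the \emph{number} $a-b$, and to ask that the error in a conclusion be a linear combination of the errors in the premise. A realizer of $u=a\to fu=fa$ is then an $F$ with
\[fu-fa=F(u)\cdot(u-a).\]
This is Carath\'eodory's definition of the derivative. When the premise is universally quantified, linear combinations become distributions. In particular, the uniqueness half of the Kock--Lawvere axiom is realized by the codereliction.

In Section~\ref{sec:systems} we define the theory $\SDG$ and the equational calculus $\Td$. The theory has all finite types over the naturals and the line, with full induction. It has no power types, its extensionality axiom concerns real-valued functions, and its integration axiom concerns functions on the whole line.

In Section~\ref{sec:dial} we give the interpretation. A formula has a realizer in $\Td$ if and only if it is provable in $\SDG$ with choice, independence of premise and a Nullstellensatz (Theorem~\ref{th:char}). So infinitesimals and logic can be eliminated from proofs of equations, and existence proofs yield differential $\lambda$-terms (Corollary~\ref{cor:cons}).

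In Section~\ref{sec:order} we treat the axiom $0<x\vee x<1$, which contradicts choice. A negative translation gives a second exact characterisation (Theorem~\ref{th:loc}), in which witnesses become distributions of total mass one. With seven more equations, it covers the order, field and Archimedean axioms (Proposition~\ref{prop:order}).

In Section~\ref{sec:rev} we return to the question of \cite{Bar}. Each formula turns its counters into covectors. On these covectors, at witnesses of the premise, every realizer of an implication performs reverse differentiation (Theorem~\ref{th:rev}). The same theorem accounts for Powell's example.

\begin{note}[Related works]
Our witnesses and counters for implication are those of Diller and Nahm \cite{DN}, in the form of \cite{Pedrot,Bar}, with distributions in place of multisets. Matrices with values other than truth values occur in the work of de Paiva \cite{dP}. The pattern of Theorem~\ref{th:char} is that of the classical characterisation theorem \cite{Yasugi,Troelstra}, and translation along a nucleus is standard \cite{Aczel}. Barbarossa and Powell \cite{BP} describe ordinary Dialectica realizers by a generalised backpropagation. Howard \cite{Howard} showed that G\"odel's interpretation of extensionality at type two has no realizer in System T; see \cite{vdBP} for later work. We realize extensionality only for real-valued functions, by Hadamard's lemma, whose role in synthetic calculus goes back at least to \cite{DK}.

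The closest proof-theoretic work is the functional interpretation of nonstandard arithmetic \cite{BBS}, whose infinitesimals are not nilpotent. On the semantic side, topos models give consistency and transfer theorems for synthetic differential geometry \cite{Kock,MR}, and related synthetic theories have constructive sheaf models \cite{CCH,CHS}. For finitely many equations, our Nullstellensatz is a known consequence of Kock's comprehensive axiom in the internal form given by Blechschmidt \cite[I.12]{Kock}, \cite{Ble}, \cite[Proposition 4.1.2]{CCH}. In finite dimension, our clause for implication is essentially the equation defining a morphism of Kuranishi charts \cite{Joyce}. We know of no earlier functional interpretation of nilpotent infinitesimals, nor of the characterisation theorems proved here.
\end{note}

\begin{note}
Pairs are written $(M,N)$ and projections $M^1,M^2$. We abstract and quantify over pairs freely. Ring operations on real-valued functions are pointwise, and a real also denotes the constant function with that value.
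\end{note}

\section{Infinitesimals and the differential $\lambda$-calculus}\label{sec:systems}

\paragraph*{The common language}
Types are built from $\mathbf 1$, $\tN$ and $\tR$ by $\times$ and $\to$. Terms are those of System T, with successor $S$ and recursors at all types, together with the ring operations on $\tR$ and two constants $\partial,\tint:(\tR\to\tR)\to\tR$. These stand for the derivative at $0$ and the integral over $[0,1]$. We put
\[\partial_t\,a:=\partial(\lambda t.a),\qquad \tint_s\,a:=\tint(\lambda s.a),\qquad f':=\lambda x.\,\partial_t f(x+t).\]
\emph{Conversion} is generated by $\beta\eta$ and the recursor equations. Every type has a closed term, which we call $o$.

The only atomic formulas are equations at type $\tR$. For $\phi,\psi:\sigma\to\tR$, the expression $\phi=\psi$ means $\forall x(\phi x=\psi x)$ in the logic, and $\phi x=\psi x$ with $x$ fresh in the calculus.

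Throughout, $E$ is an arbitrary set of equations at type $\tR$, which may contain free variables and new constants of any type. It is a parameter of all our systems, and the basic case is $E=\emptyset$.

\begin{figure}[t]
\[\boxed{\begin{array}{ll@{\qquad}ll}
\text{(D1)}&\partial_t(a+bt)=b &\text{(I1)}&\tint(af)=a\tint f\\[3pt]
\text{(D2)}&\partial_t h(t,t)=\partial_t h(t,0)+\partial_t h(0,t)&\text{(I2)}&\tint f'=f1-f0\\[3pt]
\text{(D3)}&\partial_t f(gt)=f'(g0)\cdot\partial g&\text{(I3)}&\big(\lambda x.\,x\tint_s f(sx)\big)'=f
\end{array}}\]
\caption{The six equations of $\Td$. The letters $a,b,f,g,h$ are variables.}\label{fig:T}
\end{figure}

\begin{definition}
The calculus $\Td$ derives equations at type $\tR$. Its axioms are the conversions, the laws of commutative rings, Figure~\ref{fig:T} and $E$. Its rules are symmetry, transitivity, substitution of terms for variables, and the following two.
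\begin{itemize}
\item \emph{Congruence}: from $a=b$ infer $K[a]=K[b]$, where the context $K$ may bind variables.
\item \emph{Induction}: from $e\,0=0$, $e(Sn)=h\,n\,(e\,n)$ and $h\,n\,0=0$ infer $e\,n=0$. Here $e:\tN\to\sigma\to\tR$, and the variable $n$ is not free in $e,h$.
\end{itemize}
\end{definition}

\begin{figure}[t]
\[\boxed{\begin{array}{ll}
\text{(Ext)}&\phi=\psi\to\Phi\phi=\Phi\psi\qquad\text{for }\Phi:(\sigma\to\tR)\to\tR\\[3pt]
\text{(KL1)}&d^2=0\to fd=f0+d\cdot\partial f\\[3pt]
\text{(KL2)}&\forall d(d^2=0\to ad=0)\to a=0\\[3pt]
\text{(Int)}&\exists g(g'=f),\qquad g'=0\to gx=g0,\qquad \tint g'=g1-g0\\[3pt]\hline\\[-9pt]
\text{(AC)}&\forall x\exists y\,A\to\exists f\forall x\,A[fx/y]\\[3pt]
\text{(IP)}&(\phi=0\to\exists y\,B)\to\exists y(\phi=0\to B)\qquad y\text{ not free in }\phi\\[3pt]
\text{(NS)}&\forall z(\phi z=0\to bz=0)\to\exists F\,\forall z\,\big(bz=\pr{Fz}{\phi z}\big)
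\end{array}}\]
\caption{The axioms of $\SDG$ (above) and three further principles (below), at all types. In (NS) we have $\phi:\tau\to\sigma\to\tR$, $b:\tau\to\tR$ and $F:\tau\to\M\sigma$; see Definition~\ref{def:dist}.}\label{fig:S}
\end{figure}

\begin{definition}
The theory $\SDG$ is based on intuitionistic natural deduction for $\wedge,\to,\forall,\exists$ at all types, with ex falso for $\bot:\equiv(1=0)$. Its axioms are the conversions, the ring laws, $E$, symmetry and transitivity of equality, and the upper half of Figure~\ref{fig:S}. It has the induction rule: from theorems $A[0/n]$ and $A\to A[Sn/n]$ infer $A$. We put
\[\SDG^+:=\SDG+\text{(AC)}+\text{(IP)}+\text{(NS)}.\]
\end{definition}

Axioms (KL1) and (KL2) are the Kock--Lawvere axiom, with $\partial f$ naming the unique slope. Similarly (Int) is the integration axiom, with $\tint f$ naming the increment of a primitive. As usual, the induction rule gives the full induction schema. Applied to constant functions, (Ext) allows us to substitute equal reals in any formula.

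Let $\kappa:\tN\to\tN\to\tR$ be the Kronecker symbol, defined by recursion, and let $m=_{\tN}n$ mean $\kappa\,m\,n=1$. By induction this relation is reflexive and substitutive. We define $A\vee B$ as $\exists n((n=_\tN0\to A)\wedge(\neg\,n=_\tN 0\to B))$, which obeys the usual rules. Thus $\SDG$ contains Heyting arithmetic.

The next fact is elementary synthetic calculus; a proof is in the appendix.

\begin{proposition}\label{prop:TinS}
Every equation derivable in $\Td$ is a theorem of $\SDG$.
\end{proposition}

\begin{note}[The smooth model]
Diffeological spaces form a Cartesian closed category whose arrows are functions \cite{IZ}. Interpret $\tN$ by the discrete naturals and $\tR$ by the real line. Recursors are smooth because plots in $\tN$ are locally constant. The type $\tR\to\tR$ denotes $C^\infty(\mathbb R)$, whose plots are the jointly smooth families, so the usual $\partial$ and $\tint$ are smooth. All axioms and rules of $\Td$ other than $E$ are then valid. We call $E$ \emph{sound} if its constants are given values in this model that make it true.
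\end{note}

\paragraph*{Distributions}
We need no linear types, because $\partial$ can take the linear part of any functional.

\begin{definition}\label{def:dist}
Put $\M\sigma:=(\sigma\to\tR)\to\tR$. For $\mu:\M\sigma$, $\phi:\sigma\to\tR$, $x:\sigma$ and $G:\sigma\to\M\tau$, put
\[\pr\mu\phi:=\partial_t\,\mu(t\phi),\qquad [x]:=\lambda\phi.\,\phi x,\qquad \mu\bind G:=\lambda\psi.\,\pr{\mu}{\lambda x.\pr{Gx}{\psi}}.\]
\end{definition}

\begin{lemma}\label{lm:calc}
The following hold in $\Td$.
\begin{enumerate}
\item $\partial$ is linear, vanishes on constants and obeys the Leibniz rule, and $\partial_tf(x+ct)=c\,f'(x)$. Of Figure~\ref{fig:T}, this uses only (D1)--(D3).
\item $fx=f0+x\tint_sf'(sx)$. Moreover $fx=f0+x\,\partial f+x^2r$ for some term $r$.
\item $\pr\mu\phi$ is bilinear. If $\Lambda$ is \emph{homogeneous}, that is $\Lambda(c\phi)=c\,\Lambda\phi$ for fresh $c,\phi$, then $\pr\Lambda\phi=\Lambda\phi$. This applies to $[x]$, to $\mu\bind G$ and to $\partial$.
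\item For $\Phi:(\sigma\to\tR)\to\tR$ and $\phi,\psi:\sigma\to\tR$ there is a term $H$ with $\Phi\phi-\Phi\psi=\pr{H}{\phi-\psi}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Taking $g$ affine in (D3) gives the last formula, by (D1). Taking $f$ affine gives $\partial_t(a+b\cdot gt)=b\,\partial g$. Additivity and the Leibniz rule now follow from (D2), with $h(s,t)=fs+gt$ and $h(s,t)=fs\cdot gt$.

2) The derivative of $\lambda s.f(sx)$ is $\lambda s.\,xf'(sx)$. So (I2) and (I1) give $fx=f0+x\cdot qx$, where $qx:=\tint_sf'(sx)$. The Leibniz rule gives $\partial f=q0$. Now apply the first formula to $q$.

3) Linearity in $\mu$ is linearity of $\partial$. Additivity in $\phi$ is (D2) for $h(s,t)=\mu(s\phi+t\psi)$, and scalars come out by the last formula of 1). For homogeneous $\Lambda$ we have $\pr\Lambda\phi=\partial_t(t\cdot\Lambda\phi)=\Lambda\phi$.

4) Put $H:=\lambda\chi.\,\tint_s\partial_t\,\Phi(\psi+s(\phi-\psi)+t\chi)$. It is homogeneous by 1) and (I1). Hence $\pr H{\phi-\psi}=\tint k'$ for $k:=\lambda s.\Phi(\psi+s(\phi-\psi))$, and (I2) concludes.
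\end{proof}

A \emph{Horn formula} is one of the form $\forall z(\phi z=0\to bz=0)$, as in the premise of (NS). Its hypothesis $\phi z=0$ is a family of equations indexed by an arbitrary type $\sigma$. The Nullstellensatz (NS) says that a function vanishing on the solutions of such a family is a distributional combination of its members. It takes the place of Markov's principle. Its converse is provable in $\SDG$, by (Ext) and $\pr\mu0=0$.

\section{Dialectica and Infinitesimals}\label{sec:dial}

\begin{definition}
Figure~\ref{fig:dial} assigns to each formula $A$ two types $W(A)$, $C(A)$ and a term $|A|:W(A)\to C(A)\to\tR$, its \emph{matrix}. The matrix has the free variables of $A$ and commutes with substitution. A \emph{realizer} of $A$ is a term $w:W(A)$ such that $\Td\vdash|A|\,w=0$.
\end{definition}

\begin{figure}[t]
\[\boxed{\begin{array}{c}
\begin{array}{c|c|c}
 & W & C\\\hline
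a=b&\mathbf 1&\mathbf 1\\
A\wedge B&W(A)\times W(B)&\tR\times C(A)\times\tR\times C(B)\\
A\to B&(W(A)\to W(B))\times(W(A)\times C(B)\to\M{C(A)})&W(A)\times C(B)\\
\forall z^\sigma A&\sigma\to W(A)&\sigma\times C(A)\\
\exists z^\sigma A&\sigma\times W(A)&C(A)
\end{array}\\ \\
\begin{array}{rcl}
|a=b|\;u\;x&:=&a-b\\
|A\wedge B|\,(u,v)\,(r,x,s,y)&:=&r\cdot|A|\,u\,x+s\cdot|B|\,v\,y\\
|A\to B|\,(f,F)\,(u,y)&:=&|B|\,(fu)\,y-\pr{F(u,y)}{|A|\,u}\\
|\forall zA|\,f\,(z,x)&:=&|A|\,(fz)\,x\\
|\exists zA|\,(z,u)\,x&:=&|A|\,u\,x
\end{array}\end{array}}\]
\caption{Witnesses, counters and matrices.}\label{fig:dial}
\end{figure}

Substituting $o$ for the other variables, we may assume that the free variables of a realizer of $A$ are free in $A$. We omit the trivial data contributed by equations: no matrix depends on them, and they can be filled in with $o$. With this convention $\phi=0$ has no witness and has matrix $\phi$. A Horn formula has witnesses $F:\tau\to\M\sigma$, and its matrix at $F$ is $\lambda z.\,bz-\pr{Fz}{\phi z}$.

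\begin{theorem}[Soundness]\label{th:sound}
From a proof of $A$ in $\SDG^+$ one can compute a realizer of $A$, together with its verification in $\Td$.
\end{theorem}
\begin{proof}
For $\Gamma=A_1,\dots,A_k$ choose fresh variables $u_i:W(A_i)$. Let $J_\Gamma$ be the set of terms $b:\tR$ such that
\[\Td\vdash b=\sum_i\pr{\mu_i}{|A_i|\,u_i}\quad\text{for some terms }\mu_i.\]
Call a variable \emph{spare} if it is neither free in $\Gamma$ nor one of the $u_i$. By Lemma~\ref{lm:calc}(3):
\begin{itemize}
\item[(a)] $J_\Gamma$ contains $0$, and is closed under sums and multiplication by terms of type $\tR$;
\item[(b)] $J_\Gamma$ is closed under substitution for spare variables;
\item[(c)] if $b\in J_\Gamma$ and $x$ is spare, then $\pr\eta{\lambda x.b}\in J_\Gamma$ for every $\eta$, with coefficients $\eta\bind\lambda x.\mu_i$.
\end{itemize}
By induction on a derivation of $\Gamma\vdash B$, we construct a term $w$ with $|B|\,w\,y\in J_\Gamma$ for fresh $y$. When $\Gamma$ is empty, this says that $w$ is a realizer. Below, $p$ and $q$ are the terms obtained for the first and second premises of a rule.

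\begin{description}
\item[Hypothesis $A_i$.] Take $w=u_i$, with $\mu_i=[y]$ and the other coefficients $0$.

\item[Implication.] For the introduction from $\Gamma,A\vdash B$, we have $|B|\,p\,y=\pr\mu{|A|\,u}+j$ with $j\in J_\Gamma$. Take $w=(\lambda u.p,\ \lambda(u,y).\mu)$. Then $|A\to B|\,w\,(u,y)=j$, and we conclude by (b). For the elimination, take $w=p^1q$. Then
\[|B|\,(p^1q)\,y=|A\to B|\,p\,(q,y)+\pr{p^2(q,y)}{|A|\,q},\]
and the two summands are in $J_\Gamma$ by (b) and (c).

\item[Conjunction.] For the introduction take $(p,q)$ and use (a). For the first elimination take $p^1$ and instantiate the counter by $(1,y,0,o)$. The second is symmetric.

\item[Universal quantifier.] For the introduction take $\lambda z.p$; the eigenvariable $z$ is spare. For the elimination at a term $M$, take $pM$ and instantiate the counter by $(M,y)$.

\item[Existential quantifier.] For the introduction at $M$ take $(M,p)$. For the elimination from $\Gamma\vdash\exists zA$ and $\Gamma,A\vdash B$, we have $|B|\,q\,y=\pr\mu{|A|\,u}+j$ with $j\in J_\Gamma$. Substitute $p^1,p^2$ for the spare variables $z,u$, which are not free in $B$. The second summand stays in $J_\Gamma$ by (b). In the first, $|A|\,u$ becomes $|\exists zA|\,p$, so (c) applies. Hence $w=q[p^1/z,p^2/u]$ works.

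\item[Ex falso.] The premise gives $1\in J_\Gamma$. By (a), $w=o$ works.

\item[Induction.] Let $p$ realize $A[0/n]$, with $n$ not free in $p$, and let $(f,F)$ realize $A\to A[Sn/n]$. Define $v0=p$ and $v(Sn)=f(vn)$ by recursion, and put $e:=\lambda n.|A|(vn)$. Then $e\,0=0$ and $e(Sn)=\lambda y.\pr{F(vn,y)}{e\,n}$. Since $\pr\mu0=0$, the induction rule of $\Td$ gives $e\,n=0$. So $vn$ realizes $A$.
\end{description}

It remains to treat the axioms. We regard an axiom $A\to B$ as the sequent $A\vdash B$.

\begin{description}
\item[Equality.] The axioms that are equations hold in $\Td$. Symmetry and transitivity follow from (a). For (Ext) we need $\Phi\phi-\Phi\psi=\pr H{\phi-\psi}$, which is Lemma~\ref{lm:calc}(4).

\item[Kock--Lawvere.] For (KL1), the term $fd-f0-d\,\partial f$ is a multiple of $d^2$ by Lemma~\ref{lm:calc}(2). For (KL2), let $F$ be the witness variable of the premise, and put $c(d):=\pr{Fd}1$. The matrix of the premise at $F$ is $\theta:=\lambda d.\,ad-c(d)\,d^2$. By Lemma~\ref{lm:calc}(1,3), $a=\partial\theta=\pr\partial\theta$.

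\item[Integration.] By (I3), the term $\lambda x.\,x\tint_sf(sx)$ realizes $\exists g(g'=f)$. By Lemma~\ref{lm:calc}(2,3) and (I1), we have $gx-g0=\pr{\lambda\phi.\,x\tint_s\phi(sx)}{g'}$, which settles the second axiom. The third is (I2).

\item[(AC), (IP), (NS).] We send a witness of the premise to a witness of the conclusion with the same matrix, and take the Dirac mass at the counter as coefficient. For (AC), send $g$ to $(\lambda x.(gx)^1,\lambda x.(gx)^2)$. For (IP), send $((y,v),F)$ to $(y,(v,F))$; both matrices are $\lambda x.\,|B|\,v\,x-\pr{Fx}\phi$. For (NS), send $F$ to $F$.\qedhere
\end{description}
\end{proof}

\begin{remark}
Write $p_i$ and $q_i$ for the coefficients of the $i$-th hypothesis, as functions of the counter. Modus ponens produces the witness $p^1q$ and the coefficient $p_i(q,y)+(p^2(q,y)\bind q_i)$. These formulas, and those for hypothesis and abstraction, are P\'edrot's transformation as displayed in \cite[Figure 1]{Bar}.
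\end{remark}

\begin{theorem}[Characterisation]\label{th:char}
For every formula $A$, $\SDG^+$ proves $A\leftrightarrow\exists u(|A|\,u=0)$. Consequently
\[\SDG^+\vdash A\quad\text{if and only if}\quad A\text{ has a realizer.}\]
\end{theorem}
\begin{proof}
Induction on $A$. Equations and $\exists$ are immediate, and $\forall$ is (AC). For $\wedge$, observe that $ra+sb$ vanishes for all $r,s$ exactly when $a$ and $b$ both vanish. By the inductive hypotheses, $A\to B$ is equivalent to $\forall u(|A|\,u=0\to\exists v(|B|\,v=0))$. By (IP) and (AC) this is equivalent to
\[\exists f\,\forall(u,y)\,\big(|A|\,u=0\to|B|\,(fu)\,y=0\big).\]
By (NS) and its converse, this is equivalent to $\exists(f,F)(|A\to B|(f,F)=0)$. The last claim follows from Theorem~\ref{th:sound} and Proposition~\ref{prop:TinS}.
\end{proof}

\begin{corollary}\label{cor:cons}\leavevmode
\begin{enumerate}
\item $\SDG^+$, $\SDG$ and $\Td$ prove the same equations.
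\item For a Horn formula $\forall z(\phi z=0\to bz=0)$, the following are equivalent: $\SDG^+$ proves it; $\SDG$ proves it; $\Td\vdash bz=\pr{Fz}{\phi z}$ for some term $F$.
\item If $E$ is sound, for instance empty, then $\SDG^+$ is consistent.
\item If $\SDG^+$ proves a sentence $\forall x^\sigma\exists y^\tau A$, then it proves $\forall x\,A[Mx/y]$ for some closed term $M:\sigma\to\tau$.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1) and 2), unfold the definition of realizer, and use Theorem~\ref{th:sound}, Proposition~\ref{prop:TinS} and the converse of (NS). For 3), apply 1) to $1=0$. For 4), let $w$ be a closed realizer and put $M:=\lambda x.(wx)^1$. Then $\lambda x.(wx)^2$ realizes $\forall x\,A[Mx/y]$.
\end{proof}

\begin{remark}
Item 1 says that Figure~\ref{fig:T} is a complete list. For example, expanding $h(d,e)$ in both orders by (KL1) and using (KL2) twice proves $\partial_s\partial_th(s,t)=\partial_t\partial_sh(s,t)$. So this law, usually an axiom of differential categories, is derivable in $\Td$. Item 2 applies when $z$ ranges over functions and $\phi z=0$ is a system of integro-differential equations. A synthetic proof that $b$ vanishes on its solutions yields a formula expressing $bz$ linearly in the residual $\phi z$, and this formula is valid for \emph{every} $z$.
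\end{remark}

\section{Dialectica and Order}\label{sec:order}

Smooth infinitesimal analysis \cite{Bell} also has a strict order satisfying $0<x\vee x<1$. This is incompatible with (AC), which would give $e:\tR\to\tR$ with $e^2=e$, $e0=0$ and $e1=1$. Indeed $(1-2e)e'=0$ and $(1-2e)^2=1$, so $e'=0$, contradicting (Int). We proceed as G\"odel did for classical arithmetic, by composing Dialectica with a negative translation.

\paragraph*{A double negation with values in the line}

\begin{definition}
For $r:\tR$ not free in $A$, put
\[\loc A:\equiv\forall r\,\big((A\to r=0)\to r=0\big).\]
Let $\SDG^c$ be $\SDG+\text{(NS)}$ together with the schema $\loc A\to A$ for all formulas $A$. Let $A^\circ$ be obtained from $A$ by replacing every $\exists$ with $\loc\exists$.
\end{definition}

Pure logic proves $A\to\loc A$ and $(A\to\loc B)\to(\loc A\to\loc B)$. Call $A$ \emph{stable} if $\SDG\vdash\loc A\to A$. Formulas $\loc A$ are stable, and so is $a=b$ (take $r=a-b$). Stability is preserved by $\wedge$, by $\forall$, and by prefixing any premise. Hence every $A^\circ$ is stable.

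\begin{lemma}\label{lm:neg}
If $\SDG^c\vdash A$ then $\SDG^+\vdash A^\circ$.
\end{lemma}
\begin{proof}
Only the rules for $\exists$ are affected by the translation. Introduction follows from $A\to\loc A$, and elimination from the stability of the translated conclusion. Axioms without $\exists$ are unchanged. The axiom (NS) and the first part of (Int) imply their translations, again by $A\to\loc A$. Finally, $(\loc A\to A)^\circ$ states the stability of $A^\circ$.
\end{proof}

The next lemma explains the modality: it asks for a distribution of total mass one that is concentrated on the solutions.

\begin{lemma}\label{lm:mix}
Let $\psi:\tau\to\sigma\to\tR$. For $G:\tau\to\M\sigma$ put $\chi(r,G):=\lambda u.\,r-\pr{Gu}{\psi u}$. Then $\SDG+\textup{(NS)}$ proves that the following are equivalent:
\begin{enumerate}
\item $\loc\exists u(\psi u=0)$;
\item the Horn formula $\forall(r,G)(\chi(r,G)=0\to r=0)$;
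\item there is $\mu:\M\tau$ such that
\begin{equation}\label{eq:mix}
\pr\mu1=1\qquad\text{and}\qquad\pr{\mu}{\lambda u.\pr{Gu}{\psi u}}=0\ \text{ for all }G.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
By (NS) and its converse, $\exists u(\psi u=0)\to r=0$ is equivalent to $\exists G(\chi(r,G)=0)$. So 1) and 2) are equivalent. By linearity, \eqref{eq:mix} says that $r=\pr\mu{\chi(r,G)}$ for all $r,G$. So 3) implies 2).

Assume 2). By (NS) there is $K$ with $r=\pr{K(r,G)}{\chi(r,G)}$ for all $r,G$. Write $tG$ for $\lambda u.\,t\cdot Gu$. Since $\chi(tr,tG)=t\chi(r,G)$, for all $t$ we have
\[tr=t\cdot\pr{K(tr,tG)}{\chi(r,G)}.\]
Applying $\partial_t$ gives $r=\pr{K(0,\lambda u.0)}{\chi(r,G)}$. Take $\mu:=K(0,\lambda u.0)$.
\end{proof}

\begin{lemma}\label{lm:horn}
In $\SDG^c$, every formula is equivalent to a Horn formula.
\end{lemma}
\begin{proof}
Call $\exists u(\psi u=0)$ a $\Sigma$-formula. Every Horn formula is equivalent to a $\Sigma$-formula by (NS). Conversely, every $\Sigma$-formula is equivalent to a Horn formula, by $\loc A\leftrightarrow A$ and Lemma~\ref{lm:mix}. So the two classes agree up to equivalence, and they contain the equations.

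A conjunction $\phi=0\wedge\psi=0$ is equivalent to $(\lambda(r,x,s,y).\,r\cdot\phi x+s\cdot\psi y)=0$. Hence $\Sigma$-formulas are closed under $\wedge$, and an implication from a $\Sigma$-formula to a Horn formula is equivalent to a Horn formula. Finally, $\Sigma$-formulas are closed under $\exists$, and Horn formulas under $\forall$.
\end{proof}

\begin{theorem}\label{th:loc}
For every formula $A$,
\[\SDG^c\vdash A\quad\text{if and only if}\quad A^\circ\text{ has a realizer.}\]
In particular, items 1--3 of Corollary~\ref{cor:cons} hold with $\SDG^c$ in place of $\SDG^+$.
\end{theorem}
\begin{proof}
From left to right, use Lemma~\ref{lm:neg} and Theorem~\ref{th:sound}. Conversely, suppose that $A^\circ$ has a realizer, so that $\SDG^+\vdash A^\circ$. By Lemma~\ref{lm:horn}, $\SDG^c\vdash A\leftrightarrow H$ for some Horn formula $H$. Since $H^\circ$ is $H$, Lemma~\ref{lm:neg} gives $\SDG^+\vdash A^\circ\leftrightarrow H$, hence $\SDG^+\vdash H$. By Corollary~\ref{cor:cons}(2) we get $\SDG\vdash H$, and so $\SDG^c\vdash A$. The last claim holds because the translation fixes equations and Horn formulas.
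\end{proof}

\begin{corollary}
Let $\psi$ be a closed term. Then $\SDG^c\vdash\forall x\exists u(\psi\,x\,u=0)$ if and only if there is a closed term $M$ such that $\Td$ derives \eqref{eq:mix} for $Mx$ and $\psi x$. If this holds, $E$ is sound and $u$ has type $\tR^k$, then the system has a solution in $\mathbb R^k$ for every $x$ in the smooth model, whatever the type of $x$.
\end{corollary}
\begin{proof}
For the direct implication use Lemmas~\ref{lm:neg} and~\ref{lm:mix}, then items 4 and 1 of Corollary~\ref{cor:cons}. For the converse use Proposition~\ref{prop:TinS} and Lemma~\ref{lm:mix}.

Suppose that there is no solution for some $x$. Then the open sets $U_c:=\{u\mid\psi\,x\,u\,c\neq0\}$ cover $\mathbb R^k$. Choose a smooth, locally finite partition of unity $(w_j)$ with the support of $w_j$ inside some $U_{c_j}$. Then $Gu:=\sum_j\frac{w_j(u)}{\psi\,x\,u\,c_j}[c_j]$ is smooth, and $\pr{Gu}{\psi\,x\,u}=1$ for all $u$. This contradicts \eqref{eq:mix}.
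\end{proof}

Although $\SDG^c$ has no choice axiom, it can define real-valued functions by description. The appendix proves the following.

\begin{proposition}\label{prop:uc}
For every formula $A$, $\SDG^c$ proves
\[\forall x\,(\phi x=0\to\exists!y^{\tR}A)\to\exists f\,\forall x\,(\phi x=0\to A[fx/y]).\]
\end{proposition}

In particular, the Kock--Lawvere axiom also applies to real-valued functional relations that are defined only on $\{d\mid d^2=0\}$.

\paragraph*{The ordered line}
Let $\bar n:\tR$ be the image of $n:\tN$, defined by recursion. Take new constants $\exp,\rho,L:\tR\to\tR$, $\ell:\tR\times\tR\to\tR$ and $\pi:\tR\to\M\tN$, and put $\varepsilon(x):=x-\exp(Lx)$. Let $E_<$ consist of these seven equations:
\[\exp0=1,\qquad\exp(a+b)=\exp a\cdot\exp b,\qquad\exp a+\exp b=\exp\ell(a,b),\]
\[\rho(x)+\rho(1-x)=1,\qquad\rho(x)\,\varepsilon(x)=0,\qquad\pr{\pi x}1=1,\qquad\pr{\pi x}{\lambda n.\,g(n)\,\varepsilon(\bar n-x)}=0.\]
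Define $x<y$ as $\exists z(y-x=\exp z)$.

\begin{proposition}\label{prop:order}
The set $E_<$ is sound. If $E\supseteq E_<$, then $\SDG^c$ proves:
\begin{enumerate}
\item $<$ is transitive and irreflexive, is preserved by translations and by multiplication by positive elements, and $0<1$; positive elements have square roots;
\item $0<x\vee x<1$;
\item $\exists n(x<\bar n)$;
\item if $x\neq0$, then $x$ is invertible and $x<0\vee0<x$.
\end{enumerate}
\end{proposition}

The proof is in the appendix. By Theorem~\ref{th:loc}, all these axioms can therefore be eliminated from proofs of equations, in favour of $E_<$.

\section{Formulas and Reverse differentiation}\label{sec:rev}

In this section $E$ is sound. We work in the smooth model, with fixed values for the free variables of formulas. A \emph{witness} of $A$ now means a point $u\in W(A)$ with $|A|\,u=0$. Every realizer denotes a witness.

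Let $u$ be a point of a diffeological space $X$. The differential $d_uk$ of a smooth $k:X\to\mathbb R$ sends each smooth curve $\gamma$ with $\gamma0=u$ to $\partial_t\,k(\gamma t)$. These differentials form a vector space $T^*_uX$. The reverse differential of $f:X\to Y$ at $u$ is
\[Rf(u):T^*_{fu}Y\to T^*_uX,\qquad d_{fu}k\mapsto d_u(k\circ f).\]
It is well defined because $d_u(k\circ f)(\gamma)=d_{fu}k(f\circ\gamma)$. On Euclidean spaces it is the transposed Jacobian.

\begin{definition}
For a formula $A$ and $u\in W(A)$, define
\[\nu^A_u:\M{C(A)}\to T^*_uW(A),\qquad\nu^A_u(\mu):=d_u\big(\lambda w.\pr\mu{|A|\,w}\big).\]
\end{definition}

Thus a counter names one of the equations that cut out the witnesses of $A$, and $\nu^A$ takes the differential of that equation. At a witness, the resulting covector is conormal to the set of witnesses.

\begin{theorem}\label{th:rev}
Let $A,B$ be any formulas and let $(f,F)$ be a witness of $A\to B$, for instance one extracted from a proof in $\SDG^+$. Put $F_u:=\lambda y.F(u,y)$. Suppose that $u$ is a witness of $A$, or that $F$ does not depend on its first argument. Then for all $\eta\in\M{C(B)}$,
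\[Rf(u)\big(\nu^B_{fu}(\eta)\big)=\nu^A_u(\eta\bind F_u).\]
\end{theorem}
\begin{proof}
Pair the equation $|A\to B|(f,F)(w,y)=0$, as a function of $y$, with $\eta$. This gives $\pr\eta{|B|(fw)}=\pr{\eta\bind F_w}{|A|\,w}$ for all $w$. Take $w=\gamma t$ with $\gamma0=u$, and apply (D2):
\[\partial_t\pr\eta{|B|(f(\gamma t))}=\partial_t\pr{\eta\bind F_u}{|A|(\gamma t)}+\partial_t\pr{\eta\bind F_{\gamma t}}{|A|\,u}.\]
The last summand vanishes under either hypothesis. What remains is the claim, evaluated at $\gamma$.
\end{proof}

The whole reverse differential is recovered from formulas that describe a single point. For $\psi:\sigma\to\tR$, put $A_\psi:\equiv\exists\phi(\phi=\psi)$.

\begin{corollary}
A smooth $f:(\sigma\to\tR)\to(\tau\to\tR)$ is the forward part of a witness $(f,F)$ of $A_\psi\to A_\theta$ if and only if $f\psi=\theta$. Every such $F$ satisfies $\pr{F(\psi,y)}\chi=\partial_t\,f(\psi+t\chi)\,y$.
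\end{corollary}
\begin{proof}
The condition on $(f,F)$ reads $f\phi\,y-\theta y=\pr{F(\phi,y)}{\phi-\psi}$. Taking $\phi=\psi$ gives $f\psi=\theta$. Conversely, Lemma~\ref{lm:calc}(4) provides $F$. The formula is Theorem~\ref{th:rev} for $\eta=[y]$, evaluated at the curve $t\mapsto\psi+t\chi$.
\end{proof}

\paragraph*{Powell's example}
The example in \cite[Section 2]{Bar} uses an axiom $q(px)=x$ to derive $A\to B$, where
\[A:\equiv\exists x\forall y(x=y),\qquad B:\equiv\exists u\forall y(qu=y).\]
There $p$ is the cube and $q$ the cube root. Since the cube root is not smooth at $0$, take first any diffeomorphism $p$ with inverse $q$. The realizer is $f=p$ and $F(x,y)=[y]$. As \cite{Bar} observes, $F$ does not mention the derivative of $p$.

However, a counter becomes a covector only through the formula. Here $\nu^A_x[y]=dx$, whereas $\nu^B_u[y]=q'(u)\,du$. Since $F$ does not depend on $x$, Theorem~\ref{th:rev} applies, and it states that
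\[Rp(x)\big(q'(px)\,du\big)=q'(px)\,p'(x)\,dx=dx.\]
For the cube, the same computation holds at every $x\neq0$ and reads $\frac1{3x^2}\cdot3x^2=1$. The factor missing from the backward map is supplied by the matrix of the conclusion.

\section{Future work questions}

The first question concerns power types. Since our matrices are terms, quantification over predicates should be interpretable in a polymorphic version of $\Td$. This would bring the whole internal logic of a smooth topos within reach.

A second question concerns the axioms of \cite[Chapter VII]{MR} that we have not treated, such as the compactness of $[0,1]$. Which constants and equations realize them? One expects a smooth counterpart of the fan functional.

Finally, Corollary~\ref{cor:cons} turns a question about synthetic geometry into one about six equations. Take $E=\emptyset$ and consider terms in which $\tN$ does not occur. Is every equation between them that holds in the smooth model derivable in $\Td$?

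\begin{thebibliography}{99}
\small
\bibitem{Aczel} P. Aczel. The Russell--Prawitz modality. \emph{Math. Struct. Comput. Sci.} 11 (2001).
\bibitem{Bar} D. Barbarossa. An excursion into Dialectica and Differentiation. arXiv:2410.22494.
\bibitem{BP} D. Barbarossa and T. Powell. On the algorithmic structure of Dialectica realisers. arXiv:2501.16208.
\bibitem{Bell} J. L. Bell. \emph{A Primer of Infinitesimal Analysis}, 2nd ed. Cambridge University Press, 2008.
\bibitem{BBS} B. van den Berg, E. Briseid and P. Safarik. A functional interpretation for nonstandard arithmetic. \emph{Ann. Pure Appl. Logic} 163 (2012).
\bibitem{vdBP} B. van den Berg and R. Passmann. Converse extensionality and apartness. arXiv:2103.14482.
\bibitem{Ble} I. Blechschmidt. \emph{Using the internal language of toposes in algebraic geometry}. PhD thesis, Augsburg, 2017.
\bibitem{BET} R. Blute, T. Ehrhard and C. Tasson. A convenient differential category. \emph{Cah. Topol. G\'eom. Diff\'er. Cat\'eg.} 53 (2012).
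\bibitem{CCH} F. Cherubini, T. Coquand and M. Hutzler. A foundation for synthetic algebraic geometry. arXiv:2307.00073.
\bibitem{CHS} T. Coquand, J. H\"ofer and C. Sattler. Constructive higher sheaf models with applications to synthetic mathematics. arXiv:2605.15126.
\bibitem{DN} J. Diller and W. Nahm. Eine Variante zur Dialectica-Interpretation der Heyting-Arithmetik endlicher Typen. \emph{Arch. Math. Logik Grundlagenforsch.} 16 (1974).
\bibitem{DK} E. J. Dubuc and A. Kock. On 1-form classifiers. \emph{Comm. Algebra} 12 (1984).
\bibitem{Ehrhard} T. Ehrhard. An introduction to differential linear logic: proof-nets, models and antiderivatives. arXiv:1606.01642.
\bibitem{ER} T. Ehrhard and L. Regnier. The differential lambda-calculus. \emph{Theoret. Comput. Sci.} 309 (2003).
\bibitem{Godel} K. G\"odel. \"Uber eine bisher noch nicht ben\"utzte Erweiterung des finiten Standpunktes. \emph{Dialectica} 12 (1958).
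\bibitem{Howard} W. A. Howard. Hereditarily majorizable functionals of finite type. Appendix to \cite{Troelstra}.
\bibitem{IZ} P. Iglesias-Zemmour. \emph{Diffeology}. American Mathematical Society, 2013.
\bibitem{Joyce} D. Joyce. An introduction to d-manifolds and derived differential geometry. arXiv:1206.4207.
\bibitem{KP} M. Kerjean and P.-M. P\'edrot. $\partial$ is for Dialectica. In \emph{LICS}, 2024.
\bibitem{Kock} A. Kock. \emph{Synthetic Differential Geometry}, 2nd ed. Cambridge University Press, 2006.
\bibitem{MR} I. Moerdijk and G. E. Reyes. \emph{Models for Smooth Infinitesimal Analysis}. Springer, 1991.
\bibitem{dP} V. de Paiva. Categorical multirelations, linear logic and Petri nets. Technical Report 225, University of Cambridge Computer Laboratory, 1991.
\bibitem{Pedrot} P.-M. P\'edrot. A functional functional interpretation. In \emph{CSL-LICS}, 2014.
\bibitem{Troelstra} A. S. Troelstra, ed. \emph{Metamathematical Investigation of Intuitionistic Arithmetic and Analysis}. Lecture Notes in Math. 344, Springer, 1973.
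\bibitem{Yasugi} M. Yasugi. Intuitionistic analysis and G\"odel's interpretation. \emph{J. Math. Soc. Japan} 15 (1963).
\end{thebibliography}

\appendix
\section{Appendix: the remaining proofs}

\begin{proof}[Proof of Proposition~\ref{prop:TinS}]
We first check the two nontrivial rules. Let $\vec x$ list the free variables of $a$ and $b$. Then $K[a]$ converts to $\Phi(\lambda\vec x.a)$ for $\Phi:=\lambda h.K[h\vec x]$, and similarly for $b$. So congruence follows from (Ext). The induction rule of $\Td$ follows from (Ext) and induction on the formula $e\,n=0$.

By (KL1) and (KL2), if $fd=f0+ad$ whenever $d^2=0$, then $\partial f=a$. This gives (D1). Now let $d^2=0$. Then $(d\,\partial g)^2=0$, so
\[f(gd)=f(g0+d\,\partial g)=f(g0)+d\,\partial g\cdot f'(g0),\]
which gives (D3). For (D2), put $ke:=\partial_th(t,e)$. By (KL1) we have $d\cdot kd=d\cdot k0$. Hence
\[h(d,d)=h(0,d)+d\cdot kd=h(0,0)+d\,\partial_th(0,t)+d\,\partial_th(t,0).\]

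Lemma~\ref{lm:calc}(1) is now available, and (I2) is an axiom. Given $f$, choose $g$ with $g'=f$. Then $(ag)'=af$, so $\tint(af)=a(g1-g0)=a\tint f$, which is (I1). The function $\lambda s.g(sx)$ has derivative $\lambda s.\,xf(sx)$. So $x\tint_sf(sx)=gx-g0$ for all $x$, and differentiating gives (I3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uc}]
By Theorems~\ref{th:char} and~\ref{th:loc}, it suffices to prove the translated formula in $\SDG^+$. Write $B(y)$ for $A^\circ$. Assume the translated premise and $\phi x=0$. We obtain $\loc\exists y\,B(y)$. We also obtain $\forall y,y_0(B(y)\wedge B(y_0)\to y=y_0)$, since this formula is stable.

Put $\psi(y,u):=|B|\,u$. By Theorem~\ref{th:char}, $B(y)$ is equivalent to $\exists u(\psi(y,u)=0)$. So Lemma~\ref{lm:mix} gives a $\mu$ satisfying \eqref{eq:mix}. Let $y^*:=\pr\mu{\lambda(y,u).y}$.

Suppose that $B(y_0)$ holds. Then $\psi(y,u)=0$ implies $y-y_0=0$. By (NS) there is $G$ with $y-y_0=\pr{G(y,u)}{\psi(y,u)}$ for all $y,u$. Pairing with $\mu$ gives $y^*=y_0$. We have shown that $\exists y\,B(y)$ implies $B(y^*)$. As $B(y^*)$ is stable, it holds.

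Hence $\forall x(\phi x=0\to\exists y\,B(y))$. Now (IP) and (AC) give the required $f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
For soundness, take the usual exponential and $\ell(a,b)=\log(e^a+e^b)$. Let $L$ be smooth and equal to $\log$ on $[\frac13,\infty)$. Let $\theta$ be smooth, zero on $(-\infty,0]$ and positive elsewhere, and put
\[\rho(x):=\frac{\theta(x-\frac13)}{\theta(x-\frac13)+\theta(\frac23-x)}.\]
The first five equations hold. Put $w_0(x):=\rho(-x)$, and $w_n(x):=\rho(n-x)-\rho(n-1-x)$ for $n\geq1$. This family is locally finite with sum $1$, and $w_n(x)\neq0$ implies $n-x>\frac13$. So $\pi\,x\,g:=\sum_nw_n(x)\,g(n)$ is smooth and satisfies the last two equations.

1) By the first three equations, the positive elements contain $1$, are invertible, and are closed under sums, products and inverses. In particular $0$ is not positive, and $2$ is invertible. Finally, $\exp(z/2)$ is a square root of $\exp z$.

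2) It suffices to prove $\loc(0<x\vee x<1)$. Assume that the disjunction implies $r=0$. Then each of $\varepsilon(x)=0$ and $\varepsilon(1-x)=0$ implies $r=0$. By (NS), $r$ is a multiple of $\varepsilon(x)$ and also of $\varepsilon(1-x)$. Hence $r=\rho(x)r+\rho(1-x)r=0$.

3) Likewise, assume that $\exists n(x<\bar n)$ implies $r=0$. Then $\forall n(\varepsilon(\bar n-x)=0\to r=0)$. By (NS) there is $g$ with $r=g(n)\,\varepsilon(\bar n-x)$ for all $n$. Pairing with $\pi x$ gives $r=0$.

4) The hypothesis is $x=0\to1=0$, so (NS) gives $y$ with $xy=1$. Applying 2) to $w$ and to $-w$ shows that every $w$ is positive, is negative, or satisfies $-1<w<1$. If one of $x,y$ is positive or negative, then so is $x$. In the remaining case,
\[0<(1-x)(1+y)+(1+x)(1-y)=2-2xy=0,\]
which is absurd.
\end{proof}

\end{document}
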